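\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Staggered Relaxed Linearized Algorithms With Exactly Optimal Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-based X-ray computed tomography (CT) minimizes the sum of a loss composed with a projector, a smooth regularizer, and a proximable term. The error bound of the relaxed linearized augmented Lagrangian method of Nien and Fessler contains a regularizer term that relaxation does not reduce. This paper finds the best possible bound of this type. For every prescribed order of access to the regularizer and to any number of data subsets, and for every finite number of steps, the optimal constant is the value of an explicit convex program. We give a method that attains it and an exactly matching lower bound for deterministic methods in high dimension. When projections and regularizer gradients are staggered, the sum of the two curvatures in the bound becomes a maximum, so a moderately curved regularizer drops out. For a smooth loss, $K$ iterations give error at most $\frac12\tan^2\!\big(\frac{\pi}{4K+1}\big)\max\{L_{\rm data},4L_\psi\}R^2$, where $R$ is the initial distance. The optimal black-box proximal gradient method guarantees about $(L_{\rm data}+L_\psi)R^2/K^2$.
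\end{abstract}

\begin{IEEEkeywords}
Image reconstruction, augmented Lagrangian, relaxation, ordered subsets, oracle complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} running time of statistical CT reconstruction is governed by the numbers of projections and of regularizer gradients. The remaining operations, such as enforcing non-negativity, are cheap. It is therefore natural to ask how much accuracy a given sequence of the expensive operations can guarantee.

Nien and Fessler \cite{nf} obtained a relaxed linearized augmented Lagrangian method (LALM) by over-relaxing a redundant constraint. Their main theorem bounds the duality gap after $K$ iterations by $1/K$ times a sum of three constants. Two are divided by the relaxation parameter $\alpha<2$. The third, due to the smooth regularizer, is not. Chambolle and Pock \cite{cp} proved a related bound for a relaxed primal-dual method.

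Momentum reduces the regularizer term to $O(1/K^2)$ \cite{clo,oclp}, and the resulting order is optimal \cite{ox}. Gradient sliding \cite{lo} separates the two operation counts up to constant factors. Recent work gives further accelerated splittings \cite{csr,scr}, gap bounds for longer steps \cite{dy}, and tight rates for particular splitting methods \cite{nsjm}. Exact optimality is known when all smooth terms are merged into one black box. There the optimized gradient method \cite{kf} matches the lower bound of Drori \cite{drori}. With an added proximable term, OptISTA \cite{optista} is exactly optimal, with error asymptotic to $LR^2/K^2$. That result is the closest to ours.

This paper gives the exact answer when the terms are accessed separately. It covers smooth and non-smooth losses, any number of subsets, and any order of access fixed in advance. The order turns out to matter. Relaxed LALM and OptISTA query the projector and the regularizer simultaneously, and for smooth losses every such method pays for both curvatures additively. A method that alternates between the two can hide the cost of one behind the other.

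Several ingredients are borrowed. Our potential uses the redundant constraint of \cite{nf}. The weighted chain of smoothness inequalities comes from performance estimation \cite{dt,kf}. The hard instances follow the zero-chain approach of \cite{drori,dta,optista}, and they are hidden from the method by the standard rotation argument \cite{nem,cdhs}. The new parts are the convex program, the method that realizes each of its feasible points, and the conversion of its multipliers into a hard instance.

Section~\ref{sec:method} presents the method, its optimality, and the comparison with \cite{nf}. Section~\ref{sec:ct} treats smooth losses and ordered subsets, and Section~\ref{sec:end} concludes. All proofs are in the supplementary material at the end.

\section{Staggered relaxed linearized methods}\label{sec:method}
We consider
\begin{equation}\label{eq:prob}
\hat x\in\arg\min_x\Big\{F(x)=\phi(x)+\psi(x)+\sum_{i=1}^M g_i(A_ix)\Big\},
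\end{equation}
where $\phi$ and the losses $g_i$ are closed, proper and convex, with computable proximal mappings. The function $\psi$ is convex and differentiable on the whole space, and
\[
\psi(z)\le\psi(x)+\ip{\nabla\psi(x)}{z-x}+\tfrac12\nm{z-x}_{D_\psi}^2\quad\text{for all }x,z .
\]
The majorizers $D_\psi$ and $D_i\succeq A_i'A_i$ are diagonal and positive definite, and a prime denotes transposition. The setting of \cite{nf} is $M=1$, for which we write $g$, $A$ and $D_A$.

Let $\gamma_i\ge0$ be such that $g_i^*-\frac{\gamma_i}2\nm{\cdot}^2$ is convex. The value $\gamma_i=0$ is always allowed, and $\gamma_i>0$ means that $\nabla g_i$ is $1/\gamma_i$-Lipschitz. We count the regularizer as term $0$, with
\[
A_0=D_\psi^{1/2},\qquad g_0(u)=\psi(D_\psi^{-1/2}u),\qquad D_0=D_\psi,\qquad\gamma_0=1 .
\]
Only gradients of this term are available. It is omitted when $\psi=0$.

\subsection{Preliminaries}
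The Lagrangian is
\[
\mathcal L(x,u,\lambda)=\phi(x)+\psi(x)+\sum_{i\ge1}\big[g_i(u_i)+\ip{\lambda_i}{A_ix-u_i}\big].
\]
Given a saddle point $(\hat x,\hat u,\hat\lambda)$, the duality gap of an output $(\bar x,\bar u)$ is $\mathcal G=\mathcal L(\bar x,\bar u,\hat\lambda)-F(\hat x)$. For $\rho>0$ and $0<\alpha<2$, \cite[Theorem~2]{nf} states that the averaged iterates of relaxed LALM satisfy
\begin{equation}\label{eq:nf}
\mathcal G\le\frac1{2K}\Big\{\nm{x^{(0)}-\hat x}_{D_\psi}^2+\frac\rho\alpha\nm{x^{(0)}-\hat x}_{D_A-A'A}^2+\frac1\alpha\Big(\sqrt\rho\,\nm{u^{(0)}-\hat u}+\frac{\nm{\lambda^{(0)}-\hat\lambda}}{\sqrt\rho}\Big)^2\Big\}.
\end{equation}
With the usual choice $u^{(0)}=Ax^{(0)}$, the right side is at least
\begin{equation}\label{eq:nf2}
\frac1{4K}\Big(\nm{x^{(0)}-\hat x}^2_{\rho D_A+2D_\psi}+\rho^{-1}\nm{\lambda^{(0)}-\hat\lambda}^2\Big).
\end{equation}

An \emph{order} is a list of sets $S_1,\dots,S_T$ of terms in which every term occurs. A method \emph{follows} the order if at step $j$ it visits the terms in $S_j$, in the following sense. It first submits one image $x$ for each of these terms. Term $0$ returns $\psi(x)$ and $\nabla\psi(x)$. A term $i\ge1$ returns $A_ix$. For such a term the method may then choose $d$ and $\omega\ge0$, with $\omega+\gamma_i>0$, and obtain the solution of
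\begin{equation}\label{eq:prox}
u+\omega\lambda=d,\qquad\lambda\in\partial g_i(u),
\end{equation}
together with $g_i(u)$. This is a proximal step if $\omega>0$ and a gradient evaluation if $\omega=0$. Finally, it may apply $A_i'$ to one vector. The method knows $\phi$, and its other computations are unrestricted.

\subsection{Schedules and their loads}
Choose weights $\nu_i\ge0$ for the multiplier error, with $\nu_0=0$ and $\nu_i+\gamma_i>0$. When discussing a single term we drop the index $i$. Let the term be visited at steps $j_1<\dots<j_K$, and put $j_0=0$ and $j_{K+1}=T+1$. Nothing is visited at step $T+1$.

A \emph{schedule} consists of common \emph{times} $0=\tau_0\le\tau_1\le\dots\le\tau_{T+1}=1$ and, for each term, \emph{levels} $0=c_0\le c_1\le\dots\le c_K\le1$. These will be the accumulated averaging weights of the images and of the multipliers. Define a symmetric matrix $\Gamma$, indexed by $0,\dots,K$, and a function $\chi$ by
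\[
\Gamma_{kk}=\nu+\gamma c_k(2-c_k),\qquad\Gamma_{kl}=\nu+\gamma c_k(1-c_l)\ \ (k<l),\qquad\chi(\tau,c)=\frac{(\tau-c)^2}{\nu+\gamma c(2-c)} .
\]
Let $\Gamma_{[k]}$ be the $2\times2$ block of $\Gamma$ with indices $k-1,k$. The \emph{load} of the term at step $j\in\{1,\dots,T+1\}$ is
\begin{equation}\label{eq:load}
\kappa_j=\begin{cases}
\chi(\tau_j,c_k),&\text{if $j$ is not a visit and $k$ visits precede it},\\
\max\{\chi(\tau_j,c_{k-1}),\chi(\tau_j,c_k)\},&\text{if $j=j_k$ and $i\ge1$},\\
r'\Gamma_{[k]}^{-1}r,\quad r=(\tau_j-c_{k-1},\,\tau_j-c_k)',&\text{if $j=j_k$ and $i=0$}.
\end{cases}
\end{equation}
In singular cases $r'\Gamma_{[k]}^{-1}r$ means $\sup_\sigma\{2\sigma'r-\sigma'\Gamma_{[k]}\sigma\}$, and likewise for $\chi$. Since $\sigma'\Gamma\sigma$ is concave in the levels, every load is a closed convex function of the schedule. For a diagonal matrix $H$, we call the schedule \emph{$H$-feasible} if
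\begin{equation}\label{eq:feas}
\sum_i\kappa_{ij}D_i\preceq H\qquad(j=1,\dots,T+1).
\end{equation}
A term that is not being visited has zero load when the time equals its level. Another term can then use all of $H$. This is the reason for staggering.

\subsection{The proposed method}
The step sizes are encoded by vectors in the plane.

\begin{lemma}\label{lem:plane}
Let a schedule have finite loads. After an adjustment of levels and an omission of visits that increase no load, each term has $c_k>0$ for $k\ge1$, and there are $f_0,\dots,f_K$ and $p_0=0,p_1,\dots,p_{T+1}$ in $\mathbb R^2$ with
\begin{equation}\label{eq:plane}
\nm{f_k}^2=\Gamma_{kk},\qquad\nm{p_j}^2\le\kappa_j,\qquad f_k'p_j=\tau_j-c_k\quad(j_k\le j\le j_{k+1}).
\end{equation}
Moreover, $f_{k-1}'f_k=\Gamma_{k-1,k}$ if $i=0$, and $f_{k-1}'f_k\le0$ if $i\ge1$.
\end{lemma}

The proof constructs these vectors explicitly. For an $H$-feasible schedule, let $\Delta$ denote the backward difference in $j$, and set
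\[
a_j=\Delta\tau_j,\qquad J_j=\Big(H-\sum_i\nm{p_{ij}}^2D_i\Big)^{1/2},\qquad P_j=\tfrac12\Big((\Delta J_j)^2+\sum_i\nm{\Delta p_{ij}}^2D_i\Big).
\]
Start from $X=0$ and $v=H^{1/2}x^{(0)}$. Each term keeps two-column matrices $\Xi_i$ and $Z_i$, initially zero, and a current multiplier $\lambda_i$, initially $\lambda_i^{(0)}$ (zero for term $0$). For $j=1,\dots,T+1$, the method performs two updates.

\emph{Image update.} With the convention $0\cdot\phi=0$, compute
\begin{equation}\label{eq:x}
\begin{cases}
\ell_j=\Delta J_j\,v+\sum_i\big[a_jA_i'\lambda_i+(D_i\Xi_i-A_i'Z_i)\Delta p_{ij}\big],\\
x^{(j)}\in\arg\min_x\big\{a_j\phi(x)+\ip{\ell_j}{x}+\tfrac12\nm x_{P_j}^2\big\},\\
X\leftarrow X+a_jx^{(j)},\qquad v\leftarrow v+\Delta J_j\,x^{(j)},\qquad\Xi_i\leftarrow\Xi_i+x^{(j)}\Delta p_{ij}' .
\end{cases}
\end{equation}

\emph{Multiplier update.} For each term with $j=j_k$ and $k\le K$, write $\delta_l=\lambda^{(l+1)}-\lambda^{(l)}$ and find $u^{(k)}$ and the new multiplier $\lambda^{(k)}\in\partial g(u^{(k)})$ such that
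\begin{equation}\label{eq:u}
c_ku^{(k)}=A(X-\Xi f_k)-\sum_{l<k}(\Gamma_{lk}-f_l'f_k)\,\delta_l .
\end{equation}
Then set $Z\leftarrow Z+\delta_{k-1}f_{k-1}'$.

The output is $\bar x=X$. If $\bar u$ is wanted, one more forward projection gives $\bar u_i=\mathsf{prox}_{\nu_ig_i}(A_i\bar x+\nu_i\lambda_i^{(0)})$, which is $A_i\bar x$ when $\nu_i=0$.

These updates are well defined. If some $\Delta p_{ij}\ne0$, then $P_j\succ0$. Otherwise $a_j=0$ by \eqref{eq:plane}, and $\ell_j$ lies in the range of $P_j$. Equation \eqref{eq:u} has the form \eqref{eq:prox} with $\omega=(\Gamma_{k-1,k}-f_{k-1}'f_k)/c_k$. This equals zero for the regularizer and is at least $\nu$ for a loss. Back-projecting each new multiplier once keeps $A'\lambda$ and $A'Z$ current, so the method follows the order. The sum in \eqref{eq:u} can be updated recursively, so each term stores a bounded number of vectors. When $p_j=-p_{j-1}$, the update of $\Xi$ is a reflection through $x^{(j)}$, as in the relaxation of \cite{nf} with $\alpha=2$.

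\begin{theorem}\label{thm:up}
For every order and every $H$-feasible schedule, the output satisfies
\begin{equation}\label{eq:up}
\mathcal L(\bar x,\bar u,\lambda)-F(x)\le\tfrac12\nm{x^{(0)}-x}_H^2+\sum_{i\ge1}\tfrac{\nu_i}2\nm{\lambda_i^{(0)}-\lambda_i}^2\qquad\text{for all $x$ and $\lambda$}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pfup}.
\end{proof}

At $(x,\lambda)=(\hat x,\hat\lambda)$ the left side is $\mathcal G$. If all losses are smooth, one may take every $\nu_i=0$, and the left side becomes $F(\bar x)-F(x)$.

\subsection{Exact optimality}
Now let $D_i=L_iI$, $x^{(0)}=0$ and $\lambda^{(0)}=0$. Theorem~\ref{thm:up} holds with $H=\eta^\star I$, where
\begin{equation}\label{eq:eta}
\eta^\star=\min_{\text{schedules}}\ \max_{1\le j\le T+1}\ \sum_iL_i\kappa_{ij}.
\end{equation}
This convex program does not depend on the data or on the image size. Its value is finite: take $\tau_j=0$ for $j\le T$ and $c_k=\frac12$ for $k\ge1$. The minimum is attained by compactness.

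\begin{theorem}\label{thm:low}
Fix an order, $R>0$ and $\eta<\eta^\star$. Let the dimensions exceed a threshold depending only on $T$ and $M$, and let $\phi$ be the indicator of $\{\nm x\le R\}$. For every deterministic method following the order, there are a problem \eqref{eq:prob} with parameters $(L_i,\gamma_i)$, a point $x^\circ$ of norm $R$, and a multiplier $\lambda$ such that the output $\bar x$ satisfies
\[
\mathcal L(\bar x,\bar u,\lambda)-F(x^\circ)>\tfrac\eta2R^2+\sum_{i\ge1}\tfrac{\nu_i}2\nm{\lambda_i}^2\qquad\text{for every }\bar u .
\]
In particular, for smooth losses and $\nu_i=0$, the minimax value of $F(\bar x)-F(\hat x)$ over all problems \eqref{eq:prob} with $\nm{\hat x}\le R$ is exactly $\eta^\star R^2/2$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pflow}.
\end{proof}

Thus $\eta^\star$ is the smallest constant for which any deterministic method following the order can guarantee \eqref{eq:up}.

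\subsection{Removing the regularizer term}
The following explicit case improves \eqref{eq:nf} for arbitrary convex losses. Maxima of diagonal matrices are taken entrywise.

\begin{theorem}\label{thm:free}
Let $M=1$, $\gamma_1=0$, $\rho>0$ and $T\ge2$. Visit the regularizer at odd steps and the loss at even steps. Take $\nu_1=1/(\rho T)$ and $\tau_j=(j-1)/T$, and give the term visited at step $j$ the new level $j/T$. Then \eqref{eq:up} holds with $H=\frac1T\max\{\rho D_A,\frac43D_\psi\}$. Hence
\begin{equation}\label{eq:free}
\mathcal G\le\frac1{2T}\Big(\nm{x^{(0)}-\hat x}^2_{\max\{\rho D_A,\frac43D_\psi\}}+\rho^{-1}\nm{\lambda^{(0)}-\hat\lambda}^2\Big).
\end{equation}
If $T=2K+1$, $D_A=L_AI$ and $D_\psi\preceq\frac34\rho D_A$, this $H$ equals $\eta^\star I$ for $K$ loss visits with the same $\nu_1$ and \emph{no} regularizer $\psi$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pfex}.
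\end{proof}

With $T=2K$, each iteration costs one forward projection, one back-projection and one regularizer gradient, and it uses two proximal steps of $\phi$ instead of one. The matrix $\rho D_A+2D_\psi$ in \eqref{eq:nf2} has become $\max\{\rho D_A,\frac43D_\psi\}$. When $D_\psi\preceq\frac34\rho D_A$, the $\alpha$-independent term of \eqref{eq:nf} disappears.

\section{X-ray CT image reconstruction}\label{sec:ct}
In penalized weighted least squares, the statistical weights are absorbed into $A$ and the sinogram $y$. Then $g(u)=\frac12\nm{u-y}^2$ and $\gamma_1=1$, and \eqref{eq:prox} gives $\lambda=(d-y)/(1+\omega)$. For a box constraint, \eqref{eq:x} is a clipping operation. The implementation in \cite{nf} adds continuation and ordered subsets, neither of which is covered by \eqref{eq:nf}. Theorem~\ref{thm:up} allows both varying parameters and subsets.

\subsection{Continuation for smooth losses}
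\begin{theorem}\label{thm:smooth}
Let $M=1$, $\gamma=\gamma_1>0$, $\nu_1=0$ and $K\ge2$.
\begin{enumerate}
\item[(a)] Visit both terms at the first step, and then alternate between the loss and the regularizer until each has had $K$ visits. With the schedule \eqref{eq:sched} below,
\begin{equation}\label{eq:smooth}
F(\bar x)-F(\hat x)\le\tfrac12\tan^2\!\Big(\frac\pi{4K+1}\Big)\nm{x^{(0)}-\hat x}^2_{\max\{D_A/\gamma,\,4D_\psi\}} .
\end{equation}
\item[(b)] Let $D_A/\gamma=L_{\rm data}I$ and $D_\psi=L_\psi I$. Even if $\psi=0$, the minimax error with $K$ loss visits is at least $\frac12\tan^2\!\big(\frac\pi{4K+2}\big)L_{\rm data}R^2$.
\item[(c)] With the majorizers in (b), if both terms are visited simultaneously at each of $K$ steps, the minimax error is at least $\big(\frac{\pi^2}{32}L_{\rm data}+L_\psi-o(1)\big)R^2/K^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pfex}.
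\end{proof}

By (a) and (b), a regularizer with $L_\psi\le L_{\rm data}/4$ costs at most a quarter of an iteration over the entire run. At $L_{\rm data}=4L_\psi$, the leading constants in units of $L_\psi R^2/K^2$ are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Guarantee of OptISTA \cite{optista}&$5$\\
Lower bound for all simultaneous methods&$1+\pi^2/8\approx2.23$\\
Staggered method, and lower bound for all orders&$\pi^2/8\approx1.23$\\
\hline
\end{tabular}
\end{center}
When $L_\psi$ is large, one should solve \eqref{eq:eta} instead of using \eqref{eq:sched}. By Theorem~\ref{thm:low}, the resulting guarantee is never worse than that of OptISTA.

\subsection{Ordered subsets}
\begin{theorem}\label{thm:os}
Let $\psi=0$, and let every subset have $\gamma_i=0$, $\nu_i=\nu$ and $D_i=D/M$. Visit the subsets one at a time, cyclically, for $K$ sweeps. Put $C_M=(M^2+2)/(3M^2)$. Then some schedule is $H$-feasible with $H=C_MD/(\nu(2K-1)^2)$. If $D=LI$, then
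\[
\frac{C_ML}{\nu(2K+2)^2}\le\eta^\star\le\frac{C_ML}{\nu(2K-1)^2}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pfex}.
\end{proof}

For general convex losses, cyclic subsets therefore reduce the worst-case number of sweeps by the asymptotic factor $C_M^{-1/2}$, which increases to $\sqrt3$. A larger guaranteed gain for this order requires more structure, such as similarity between the subsets.

\section{Discussion and conclusions}\label{sec:end}
The convex program \eqref{eq:eta} gives the exact constant in \eqref{eq:up} for every fixed order, and its explicit solutions show that staggering can remove the regularizer term from the bound of \cite{nf}.

The method requires the number of steps in advance, unlike relaxed LALM. The lower bound concerns deterministic methods and scalar majorizers. For non-smooth losses it shows optimality of \eqref{eq:up} over all comparison points, which is a stronger requirement than a bound on $\mathcal G$ alone. Orders chosen from the data are not covered, except where the comparison is with $\psi=0$ and a single loss. We have not tested the method on CT data.

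\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S-\Roman{section}}
\renewcommand{\thesectiondis}{S-\Roman{section}.}

\section{Convergence rate analysis}\label{sec:pfup}
\subsection{Preliminaries}
\begin{lemma}\label{lem:Q}
Let $\lambda^{(0)},\dots,\lambda^{(K+1)}$ have differences $\delta_0,\dots,\delta_K$. Put $c_{K+1}=1$, $\pi_k=c_k-c_{k-1}$ and $\tilde\lambda=\sum_{k=1}^{K+1}\pi_k\lambda^{(k)}$. Then
\[
Q:=\sum_{k,l=0}^K\Gamma_{kl}\ip{\delta_k}{\delta_l}=\nu\nm{\lambda^{(K+1)}-\lambda^{(0)}}^2+\gamma\sum_{k=1}^Kc_k\nm{\delta_k}^2+\gamma\sum_{k=1}^{K+1}\pi_k\nm{\lambda^{(k)}-\tilde\lambda}^2 .
\]
In particular, $\Gamma\succeq\gamma\,\mathrm{diag}(c_k)$. If $\lambda^{(k)}\in\partial g(u^{(k)})$ for $k\ge1$, then for every $u$,
\begin{equation}\label{eq:chain}
g(u^{(K+1)})-g(u)\le\ip{\lambda^{(K+1)}}{u^{(K+1)}-u}-\sum_{k=1}^Kc_k\ip{\delta_k}{u^{(k)}-u}-\tfrac12Q+\tfrac\nu2\nm{\lambda^{(K+1)}-\lambda^{(0)}}^2 .
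\end{equation}
\end{lemma}
\begin{proof}
Let $I$ be a random index with law $\pi$. Then $\lambda^{(I)}=\lambda^{(K+1)}-\sum_k1_{\{I\le k\}}\delta_k$, and the indicators have covariances $c_k(1-c_l)$ for $k\le l$. This gives the identity, and also $\tilde\lambda=\lambda^{(K+1)}-\sum_kc_k\delta_k$.

Fenchel's inequality and the convexity of $g^*-\frac\gamma2\nm\cdot^2$ give
\begin{align*}
g(u)&\ge\ip{\tilde\lambda}u-\sum_k\pi_kg^*(\lambda^{(k)})+\tfrac\gamma2\sum_k\pi_k\nm{\lambda^{(k)}-\tilde\lambda}^2,\\
g^*(\lambda^{(K+1)})-\sum_k\pi_kg^*(\lambda^{(k)})&=\sum_{k=1}^Kc_k\big[g^*(\lambda^{(k+1)})-g^*(\lambda^{(k)})\big]\ge\sum_{k=1}^Kc_k\big[\ip{u^{(k)}}{\delta_k}+\tfrac\gamma2\nm{\delta_k}^2\big].
\end{align*}
Combining these with $g(u^{(K+1)})=\ip{\lambda^{(K+1)}}{u^{(K+1)}}-g^*(\lambda^{(K+1)})$ proves \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plane}]
For a loss, project each $c_k$ onto $[\tau_{j_k},\tau_{j_{k+1}}]$. No load increases, because $\chi(\tau,\cdot)$ is convex, non-negative and zero at $\tau$. Then, for every term, omit the visits whose new level is zero. Again no load increases. For a loss we now have $c_{k-1}\le\tau_{j_k}\le c_k$.

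Choose $f_0$ with $\nm{f_0}^2=\Gamma_{00}$, and treat the visits $j=j_k$ in turn. For $i=0$, choose $f_k$ so that $f_{k-1},f_k$ have Gram matrix $\Gamma_{[k]}$. Let $p_j$ be the least-norm solution of its two equations in \eqref{eq:plane}. It exists because $\kappa_j<\infty$, and $\nm{p_j}^2=\kappa_j$.

For $i\ge1$, first take $p_j=(\sqrt{\kappa_j},0)'$. For $l=k-1,k$, give $f_l$ the first coordinate $(\tau_j-c_l)/\sqrt{\kappa_j}$, or zero if $\kappa_j=0$. Its square is at most $\Gamma_{ll}$. Complete the two vectors to the required lengths by second coordinates of opposite signs. Then $f_{k-1}'f_k\le0$. Rotate all three vectors so that $f_{k-1}$ agrees with its earlier value.

At a step that is not a visit, take $p_j=(\tau_j-c_k)f_k/\Gamma_{kk}$, or zero if $\Gamma_{kk}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}
Fix $x\in\operatorname{dom}F$. With Frobenius norms on two-column matrices, define
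\[
E=\tfrac12\nm{v-J_jx}^2+\tfrac12\sum_i\Big(\nm{\Xi_i-xp_{ij}'}^2_{D_i-A_i'A_i}+\nm{A_i(\Xi_i-xp_{ij}')-Z_i}^2\Big)\ge0,
\]
where $j$ is the index of the latest image update. Initially $E=\frac12\nm{x^{(0)}-x}_H^2$. As a function of $x$, $E$ always has Hessian $H$.

\emph{Image update.} The decrease of $E$ is affine in $x$. It vanishes at $x=x^{(j)}$, where all the residuals in $E$ are unchanged. Its gradient is
\[
\Delta J_j(v-J_{j-1}x^{(j)})+\sum_i\big[D_i(\Xi_i-x^{(j)}p_{i,j-1}')-A_i'Z_i\big]\Delta p_{ij}=P_jx^{(j)}+\ell_j-a_j\sum_iA_i'\lambda_i ,
\]
with $v$ and $\Xi_i$ taken before the update. Here we used $P_j=-J_{j-1}\Delta J_j-\sum_i(p_{i,j-1}'\Delta p_{ij})D_i$, which follows from the equality of the two Hessians. The optimality condition in \eqref{eq:x} therefore shows that $E$ decreases by at least
\begin{equation}\label{eq:dx}
a_j\Big[\phi(x^{(j)})-\phi(x)+\sum_i\ip{\lambda_i}{A_i(x^{(j)}-x)}\Big].
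\end{equation}

\emph{Multiplier update.} For the analysis, give every term a last visit at step $T+1$. Put $u^{(K+1)}=\bar u$, choose $\lambda^{(K+1)}\in\partial g(\bar u)$ with
\begin{equation}\label{eq:last}
A\bar x-\bar u=\nu(\lambda^{(K+1)}-\lambda^{(0)}),
\end{equation}
and update $Z$ as usual.

For $j_k<j\le j_{k+1}$ we have $f_k'\Delta p_j=a_j$, so the image update preserves $X-\Xi f_k$. Thus \eqref{eq:u} still holds just before visit $k+1$. For $k=0$ both of its sides are zero. At that moment $Z=\sum_{l<k}\delta_lf_l'$. With $j=j_{k+1}$, adding $\delta_kf_k'$ to $Z$ decreases $E$ by
\begin{multline}\label{eq:du}
\ip{\delta_k}{(A(\Xi-xp_j')-Z)f_k}-\tfrac12\Gamma_{kk}\nm{\delta_k}^2\\
=\ip{\delta_k}{A(X-\tau_jx)}-c_k\ip{\delta_k}{u^{(k)}-Ax}-\sum_{l<k}\Gamma_{lk}\ip{\delta_l}{\delta_k}-\tfrac12\Gamma_{kk}\nm{\delta_k}^2 .
\end{multline}

\emph{Summation.} For each term, the inner products in \eqref{eq:dx} and the first inner products on the right of \eqref{eq:du} are the successive increments of $\ip\lambda{A(X-\tau_jx)}$. They sum to $\ip{\lambda^{(K+1)}}{A(\bar x-x)}$. Adding all decreases, and using $E\ge0$ and Jensen's inequality for $\phi$, we obtain
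\[
\phi(\bar x)-\phi(x)+\sum_i\Big[\ip{\lambda^{(K+1)}}{A(\bar x-x)}-\sum_{k=1}^Kc_k\ip{\delta_k}{u^{(k)}-Ax}-\tfrac12Q\Big]\le\tfrac12\nm{x^{(0)}-x}_H^2 .
\]
By \eqref{eq:chain} with $u=Ax$, each bracket is at least
\[
g(\bar u)-g(Ax)+\ip\lambda{A\bar x-\bar u}-\tfrac\nu2\nm{\lambda-\lambda^{(0)}}^2
\]
evaluated at $\lambda=\lambda^{(K+1)}$. By \eqref{eq:last}, this $\lambda$ maximizes the expression, so the bound holds for every $\lambda$. For term $0$ the expression is $\psi(\bar x)-\psi(x)$. This proves \eqref{eq:up}. \qed

\section{The matching lower bound}\label{sec:pflow}
\subsection{Preliminaries}
Replace $\Gamma$ by $\Gamma+\eps I$ in all loads, including the denominator of $\chi$. The perturbed loads are continuous, and they increase to the original loads as $\eps\downarrow0$. The sets of schedules with perturbed cost at most $\eta$ are compact and nested, and their intersection is empty. We can therefore fix $\eps>0$ for which the perturbed program has value $\eta_\eps>\eta$. All loads in this section are perturbed.

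For $\tau,c\in[0,1]$, put
\[
s(\tau,c)=\frac{\tau-c}{\nu+\gamma c(2-c)+\eps}.
\]
This is non-increasing in $c$, because $2(1-c)(c-\tau)\le c(2-c)$. Also, $\chi(\tau,\cdot)$ is non-increasing on $[0,\tau]$ and non-decreasing on $[\tau,1]$. The next lemma gives similar facts for a regularizer visit.

\begin{lemma}\label{lem:sign}
Consider a regularizer visit with time $\tau$, levels $c_-\le c_+$ and load $\kappa$. Write $(\Gamma_{[k]}+\eps I)^{-1}r=(\xi,-\zeta)'$.
\begin{enumerate}
\item[(a)] If $\zeta<0$ then $\tau>c_+$. If $\xi<0$ then $\tau<c_-$.
\item[(b)] If $\tau>c_-$ then $\xi>0$. If $\tau<c_+$ then $\zeta>0$. If $c_-=c_+$ then $\zeta=-\xi$.
\item[(c)] $\partial\kappa/\partial c_-=-2\xi B_-$ and $\partial\kappa/\partial c_+=2\zeta B_+$ with $B_\pm\ge0$. Both $B_\pm$ are positive if $\xi<0$ or $\zeta<0$.
\item[(d)] If $\xi,\zeta\ge0$, then $s(\tau,c_+)\le\xi-\zeta\le s(\tau,c_-)$.
\end{enumerate}
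\end{lemma}
\begin{proof}
Put $G_\pm=c_\pm(2-c_\pm)+\eps$ and $G_0=c_-(1-c_+)\ge0$, so that $G_\pm-G_0\ge c_\pm+\eps$. The defining equations and their sum are
\[
G_-\xi-G_0\zeta=\tau-c_-,\qquad G_+\zeta-G_0\xi=c_+-\tau,\qquad(G_--G_0)\xi+(G_+-G_0)\zeta=c_+-c_- .
\]
By the third equation, if one of $\xi,\zeta$ is negative (non-positive), the other is positive (non-negative). Parts (a), (b) and (d) now follow from the three equations.

Differentiation gives the formulas in (c) with
\[
B_-=1+(1-c_-)\xi-(1-c_+)\zeta,\qquad B_+=1-c_-\xi-(1-c_+)\zeta .
\]
If $\xi,\zeta\ge0$, the third equation gives $c_-\xi+\zeta\le1$, so $B_\pm\ge0$. If $\zeta<0$, then $\xi>0$ and $B_-\ge1$. Also $c_-\xi<G_-\xi\le1$, so $B_+>0$. If $\xi<0$, then $0<\zeta\le c_+/G_+<1$, so $B_+>0$. Also $c_-B_-=\tau-(c_-+\eps)\xi>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\emph{Step 1: multipliers.} Fix a minimizer of the perturbed program. Its cost is a finite maximum of smooth functions on a polytope. First-order optimality gives weights $w_j\ge0$ on the active steps, with $\sum_jw_j=R^2$. At each loss visit $j=j_k$ it also gives non-negative fractions $\vartheta_{j,k-1}+\vartheta_{jk}=1$ on the two entries of the maximum in \eqref{eq:load}. Let $\Phi$ be $\frac12\sum_{i,j}L_iw_j\kappa_{ij}$, with these maxima replaced by the corresponding convex combinations. At the minimizer, $\Phi=\eta_\eps R^2/2$, and its derivative in every feasible direction is non-negative.

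For one term, consider the pairs $(j,k)$ with $j\ge1$ and $j_k\le j\le j_{k+1}$. Put $\vartheta_{jk}=1$ where it is not yet defined. Put $\sigma_{jk}=s(\tau_j,c_k)$, except at a regularizer visit $j=j_k$, where $(\sigma_{j,k-1},\sigma_{jk})=(\xi,-\zeta)$.

\emph{Step 2: $\xi,\zeta\ge0$ at every regularizer visit of positive weight.} Suppose that $\zeta<0$ at visit $k$. Then $\tau_j>c_k$ for all $j\ge j_k$, and in particular $c_k<1$. Raising together all levels $c_l=c_k$ with $l\ge k$ is feasible. By Lemma~\ref{lem:sign}(b),(c) and the monotonicity of $\chi$, every load has a non-positive partial derivative in each of these levels. The derivative at visit $k$ is negative, which contradicts Step 1.

If instead $\xi<0$, then $\tau_j<c_{k-1}$ for all $j\le j_k$. Lowering together all levels $c_l=c_{k-1}$ with $l\le k-1$ gives a contradiction in the same way.

\emph{Step 3: stationarity in the times.} We have $\partial\Phi/\partial\tau_j=w_jy_j$, where $y_j=\sum_iL_i\sum_k\vartheta_{jk}\sigma_{jk}$. We claim that
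\begin{equation}\label{eq:stat}
w_jy_j=0\qquad(j\le T).
\end{equation}
If $w_j>0$, then for each term the inner sum lies between $s(\tau_j,c_+)$ and $s(\tau_j,c_-)$, where $c_-$ and $c_+$ are its levels before and after step $j$. At regularizer visits this uses Step 2 and Lemma~\ref{lem:sign}(d).

Consider all steps $j\le T$ that share one time $\tau$. Along those of positive weight, $y_j$ is therefore non-increasing. Let $j^-$ and $j^+$ be the first and last of positive weight. If $\tau>0$, the times in this group up to $j^-$ can be lowered together, so $y_{j^-}\le0$. If $\tau=0$, the same holds because $s(0,c)\le0$. Symmetrically, $y_{j^+}\ge0$, using $s(1,c)\ge0$ when $\tau=1$. This proves \eqref{eq:stat}.

\emph{Step 4: the instance.} The image space has an orthonormal basis $e_1,\dots,e_{T+1}$. Put
\[
x^\circ=\sum_j\sqrt{w_j}\,e_j,\qquad z=\sum_j\sqrt{w_j}\,(1-\tau_j)e_j .
\]
For a loss, take a data space with an orthonormal basis $e_{jk}$ indexed by the pairs in Step 1, and let $Ae_j=\sum_k\sqrt{L\vartheta_{jk}}\,e_{jk}$. For the regularizer, let $e_{jk}=e_j$ and $A=\sqrt L\,I$. In both cases $A'A=LI$. Define
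\[
\delta_k=-\sum_j\sqrt{Lw_j\vartheta_{jk}}\,\sigma_{jk}\,e_{jk}\qquad(k=0,\dots,K).
\]
These vectors are mutually orthogonal for a loss. For the regularizer, non-consecutive ones are orthogonal, and $\ip{\delta_{k-1}}{\delta_k}\le0$ by Step 2.

For $1=q_0\ge q_1\ge\dots\ge q_K\ge0$, put $\Lambda(q)=\sum_kq_k\delta_k$ and
\[
\Theta(q,u)=\ip{\Lambda(q)}u-\tfrac\gamma2\nm{\Lambda(q)}^2+\gamma\sum_{k=1}^Kq_k\ip{\delta_{k-1}}{\delta_k},\qquad g(u)=\max_q\Theta(q,u).
\]
Then $g^*-\frac\gamma2\nm\cdot^2$ is convex and polyhedral, so the instance has the required parameters.

\emph{Step 5: the gap.} Write each smooth piece of $\Phi$ in the form $\max_\sigma\{2\sigma'r-\sigma'(\Gamma+\eps I)\sigma\}$, with the appropriate block of $\Gamma$. The maximizers are the $\sigma_{jk}$. Freezing them changes neither the value nor the first derivatives of $\Phi$ at our schedule. With $q_k=1-c_k$, the frozen function is
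\begin{align*}
&\sum_i\Big[\sum_k\ip{\delta_k}{Az-q_kAx^\circ}-\tfrac12\sum_{k,l}\Gamma_{kl}\ip{\delta_k}{\delta_l}-\tfrac\eps2\sum_k\nm{\delta_k}^2\Big]\\
&\qquad=\sum_i\Big[\Theta(\mathbf 1,Az)-\Theta(q,Ax^\circ)-\tfrac\nu2\nm{\Lambda(\mathbf 1)}^2-\tfrac\eps2\sum_k\nm{\delta_k}^2\Big].
\end{align*}
The equality uses $\Gamma_{kk}=\nu+\gamma(1-q_k^2)$, $\Gamma_{k-1,k}=\nu+\gamma(q_k-q_{k-1}q_k)$ and the orthogonality relations. Since $\Theta$ is concave in $q$, first-order optimality in the levels shows that $\Theta(q,Ax^\circ)=g(Ax^\circ)$.

Take $\lambda_i=\Lambda_i(\mathbf 1)$. The $j$th coordinate of $\sum_iA_i'\lambda_i$ is $-\sqrt{w_j}\,y_j$, which is zero for $j\le T$ by \eqref{eq:stat}. This vector is thus orthogonal to $z$ and to every $\bar x$ with last coordinate zero. For each term and every $\bar u$,
\[
g(\bar u)+\ip\lambda{A\bar x-\bar u}\ge\Theta(\mathbf 1,A\bar x).
\]
Summing over the terms, with $\bar u_0=A_0\bar x$, we find that every such $\bar x$ satisfies
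\begin{equation}\label{eq:gap}
\mathcal L(\bar x,\bar u,\lambda)-F(x^\circ)-\sum_i\tfrac{\nu_i}2\nm{\lambda_i}^2\ge\Phi=\tfrac12\eta_\eps R^2 .
\end{equation}
Of $\phi$ we used only $\phi\ge0=\phi(x^\circ)$.

\emph{Step 6: each step reveals one coordinate.} The multiplier in \eqref{eq:prox} is $\Lambda(q)$, where $q$ maximizes $\Theta(q,d)-\frac\omega2\nm{\Lambda(q)}^2$. Suppose that $k\ge1$ and $d\perp\delta_l$ for all $l\ge k$. Setting $q_l=0$ for $l\ge k$ increases this objective by
\[
\sum_{l\ge k}\Big[\tfrac{\gamma+\omega}2q_l^2\nm{\delta_l}^2+\big((\gamma+\omega)q_{l-1}-\gamma\big)q_l\ip{\delta_{l-1}}{\delta_l}\Big].
\]
The second summand is zero for a loss. It is non-negative for the regularizer, where $\omega=0$. Hence a maximizer has $q_l\delta_l=0$ for $l\ge k$, and the multiplier lies in the span of $\delta_0,\dots,\delta_{k-1}$.

Let $\mathcal X_j=\operatorname{span}\{e_1,\dots,e_j\}$ and, for a loss, $\mathcal Y_k=\operatorname{span}\{e_{jl}:l<k\}$. At a visit $j=j_k$, it follows that $\nabla\psi$ maps $\mathcal X_{j-1}$ into $\mathcal X_j$. For a loss, $A$ maps $\mathcal X_{j-1}$ into $\mathcal Y_k$, solving \eqref{eq:prox} preserves $\mathcal Y_k$, and $A'$ maps $\mathcal Y_k$ into $\mathcal X_j$.

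\emph{Step 7: arbitrary deterministic methods.} Replace $A_i$, $g_i$ and $\psi$ by $V_iA_iU'$, $g_i(V_i'\,\cdot)$ and $\psi(U'\,\cdot)$, where $U$ and $V_i$ have orthonormal columns. This preserves $L_i$ and $\gamma_i$. We choose the columns while the method runs.

Once the images of step $j$ have been submitted, choose column $j$ of $U$. At the start of the $k$th visit to a loss, choose the columns of $V_i$ with second index $k-1$. Choose the remaining columns after the output is announced. Take each new column orthogonal to the earlier columns and to all vectors submitted or output so far in its space. The dimensions needed for this depend only on $T$ and $M$.

By Step 6, each answer depends only on columns already chosen, so all answers agree with the final instance. The last coordinate of $U'\bar x$ is zero. Hence \eqref{eq:gap} holds with $Ux^\circ$ and $V_i\lambda_i$, which proves the first assertion.

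Finally, this instance has a minimizer $\hat x$ with $\nm{\hat x}\le R$. Taking $\bar u_i=A_i\bar x$ gives $F(\bar x)-F(\hat x)>\eta R^2/2$. Letting $\eta\uparrow\eta^\star$ and using Theorem~\ref{thm:up} proves the second assertion. \qed

\section{Explicit schedules}\label{sec:pfex}
\subsection{Proof of Theorem~\ref{thm:free}}
At each step $j\le T$, the term that is not visited has level $\tau_j$ and load zero. A loss visit has load $1/(\nu_1T^2)=\rho/T$. The first regularizer visit has load $1/(2T-1)$. By Lemma~\ref{lem:Q}, a later one has load at most $\frac1T\big(\frac1{j-2}+\frac1j\big)\le\frac4{3T}$. At step $T+1$ one load is zero. The other is $\rho/T$ if it belongs to the loss, and at most $1/T$ otherwise. Thus \eqref{eq:feas} holds.

Now consider the loss alone, visited $K$ times, with an optimal schedule. Consecutive members of $c_0=0,\tau_1,c_1,\dots,c_K,\tau_{K+1}=1$ differ by at most $\sqrt{\nu_1\eta^\star/L_A}$. Hence $\eta^\star\ge L_A/(\nu_1(2K+1)^2)$, with equality for equal spacing. For $T=2K+1$ this value is $\rho L_A/T$. \qed

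\subsection{Proof of Theorem~\ref{thm:smooth}}
(a) Let $\theta=\pi/(4K+1)$, $t=\tan\theta$ and $\beta_k=(2k-\frac12)\theta$. For $k=1,\dots,K$, take the loss levels $b_k$ and the regularizer levels $c_k$ to be
\begin{equation}\label{eq:sched}
b_k=1-\cos\beta_k,\qquad c_k=1-\frac{\cos(\beta_k+\theta)}{\cos\theta}=b_k+t\sin\beta_k ,
\end{equation}
and take the times $\tau_1,\dots,\tau_{2K}$ to be $0,c_1,b_2,c_2,\dots,b_K,c_K=1$. Note that $c_{k-1}=b_k-t\sin\beta_k$ for $k\ge2$, and that $b_k(2-b_k)=\sin^2\beta_k$. At each time $c_k$, the loss has load $t^2/\gamma$ and the regularizer has load zero.

At time $b=b_k$ with $k\ge2$, the loss has load zero. The regularizer moves from level $b-e$ to $b+e$, where $e=t\sin\beta_k$. We have $e/b=\tan\theta/\tan(\beta_k/2)\le\frac47<\frac35$. Its load is at most $4t^2$ provided $\Gamma_{[k]}-rr'/(4t^2)\succeq0$, where $r=(e,-e)'$. At the vector $(p+q,q-p)'$, this quadratic form equals
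\[
2e(1-b)(p-2q)^2+(b^2+2eb-4e^2)\,p^2+\big(6b-4b^2-e(10-8b)\big)q^2 .
\]
All three coefficients are non-negative when $0\le e\le\frac35b$ and $b\le1$.

At the first step, the loss has load $\tan^2(\frac34\theta)/\gamma\le\frac9{16}t^2/\gamma$. Since $K\ge2$, we have $t^2\le\tan^2(\pi/9)<\frac17$. The regularizer therefore has load
\[
\frac{c_1}{2-c_1}=\tan(\tfrac74\theta)\tan(\tfrac34\theta)\le\frac{2t}{1-t^2}\cdot\frac{3t}4\le\tfrac7{16}\cdot4t^2 .
\]
So the schedule is feasible for $H=t^2\max\{D_A/\gamma,4D_\psi\}$, and Theorem~\ref{thm:up} applies.

(b) Let the loss be visited at each of $K$ steps. For an optimal schedule, write its levels as $1-\cos\beta_k$ with $\beta_k\in[0,\frac\pi2]$, and its loads as $\gamma^{-1}\tan^2\theta_j$ with $\theta_j\in[0,\frac\pi2)$. The inequality $\chi(\tau,1-\cos\beta)\le\gamma^{-1}\tan^2\theta$ is equivalent to
\[
\cos(\beta+\theta)\le(1-\tau)\cos\theta\le\cos(\beta-\theta).
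\]
Hence $\beta_k\le\beta_{k-1}+2\theta_k$ and $\beta_K+\theta_{K+1}\ge\pi/2$. Since $\beta_0=0$,
\begin{equation}\label{eq:angles}
2(\theta_1+\dots+\theta_K)+\theta_{K+1}\ge\pi/2 .
\end{equation}
Some $\theta_j$ is therefore at least $\pi/(4K+2)$, and Theorem~\ref{thm:low} gives (b).

(c) By \eqref{eq:angles} and the Cauchy--Schwarz inequality, $\gamma\sum_j\kappa_{1j}\ge\pi^2/(16(K+1))$. For the regularizer, put $c_{K+1}=1$. Testing the supremum that defines its load with multiples of $(1,-1)'$ gives
\[
\kappa_{0k}\ge(c_k-c_{k-1})^2/(2c_k),
\]
with $0/0=0$. This also holds for $k=K+1$, directly from \eqref{eq:load}.

It suffices to consider sequences of $K$ along which $K^2\eta^\star$ is bounded. The gaps between levels then tend to zero uniformly, so
\[
\sum_k\sqrt{\kappa_{0k}}\ge\int_0^1(2c)^{-1/2}\,dc-o(1)=\sqrt2-o(1).
\]
Thus $\sum_k\kappa_{0k}\ge(2-o(1))/(K+1)$. Averaging the costs in \eqref{eq:eta} over the $K+1$ steps gives $(K+1)^2\eta^\star\ge\frac{\pi^2}{16}L_{\rm data}+2L_\psi-o(1)$. Theorem~\ref{thm:low} completes the proof. \qed

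\subsection{Proof of Theorem~\ref{thm:os}}
Here $T=KM$. Put $N=M(2K-1)$. Take the time $(2j-M)/N$ at step $j$ and the new level $2j/N$, both clipped to $[0,1]$. Clipping does not increase distances, so at every step
\[
\nu\sum_i\kappa_{ij}\le\frac1{N^2}\sum_{r=0}^{M-1}(2r-M)^2=\frac{M(M^2+2)}{3N^2}.
\]
Multiplying by $D/(\nu M)$ gives the stated $H$.

For the lower bound, take an optimal schedule, and let $c^{(j)}$ be the level set at step $j$. Put $\tau_j=c^{(j)}=0$ for $j\le0$, and $\tau_j=1$ for $j>T$. Let $m_0=m_M=\frac12$ and $m_r=1$ for $0<r<M$, and define
\[
\Sigma=\sum_{j=1-M}^T\ \sum_{r=0}^Mm_r(\tau_{j+r}-c^{(j)})^2 .
\]
Group the summands by $j+r$. Groups with $j+r\le0$ vanish. Each of the other $T+M$ groups is at most $\nu\sum_i\kappa_{i,\min\{j+r,T+1\}}\le\nu M\eta^\star/L$.

The minimum of the inner sum over $c^{(j)}$ is a convex quadratic function of the $M$ increments $\tau_{j+r}-\tau_{j+r-1}$. Each increment has average $1/(T+M)$ over $j$. Jensen's inequality gives
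\[
\frac{\nu M\eta^\star}L\ge\frac\Sigma{T+M}\ge\frac1{(T+M)^2}\sum_{r=0}^Mm_r\Big(r-\frac M2\Big)^2=\frac{M(M^2+2)}{12M^2(K+1)^2},
\]
which is the stated lower bound. \qed

\end{document}
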